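\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sign}{sign}

\title{Counting Boolean functions with concentrated spectra\\by interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Mixon and Peterson's bound on the VC dimension of signs of $k$-term polynomials over $\{\pm1\}^n$.
We first show, by a single extremal choice, that each such function is determined by $k$ monomials, $k$ points and $k$ bits.
Counting these descriptions recovers the bound with a slightly better constant.
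Next, we prove complementary lower bounds, which show that the VC dimension has order $k(n-\log_2k+1)$ for every $k\leq 2^n$.
We close with two open problems.
\end{abstract}

\section{Introduction}

A natural way to classify points of the Boolean cube is to take the sign of a polynomial with few terms.
Mixon and Peterson~\cite{MixonP:15} proposed such classifiers as a model for the functions learned by neural networks.
Their main theorem says that the model has small sample complexity: with $n$ variables and $k$ terms, its VC dimension is at most $2nk-O(k\log k)$.

Their proof rests on the fact that a $k$-dimensional subspace of $\mathbb{R}^N$ meets at most $2\sum_{i<k}\binom{N-1}{i}$ open orthants.
This is the hyperplane arrangement bound of Schl\"{a}fli and Cover~\cite{Cover:65}, and it remains the standard tool for counting threshold functions~\cite{BaldiV:19,Anthony:26}.
Written out in full, that route derives a two-parameter recurrence for the number of regions of an arrangement, solves it by induction, and then estimates the resulting binomial sum.
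The other standard route combines the VC dimension of halfspaces with Sauer's lemma~\cite{Sauer:72}; see Abramovich and Grinshtein~\cite[Lemma~1]{AbramovichG:19} for the resulting bound on sparse linear classifiers.
One may also record Fourier coefficients in the manner of Chow~\cite{Chow:61} and Bruck~\cite{Bruck:90}, which is quick, but gives a weaker estimate.

This paper obtains the full estimate with no arrangement bound, Sauer's lemma, induction or binomial sum.
The idea is to choose a representing polynomial that takes the values $0$ and $1$ as often as possible, and to observe that $k$ of these values determine it.
The mechanism is classical.
Such a polynomial is a vertex of a polyhedron of weight vectors, and vertices were used by Muroga, Toda and Takasu~\cite{MurogaTT:61} to bound the weights of a threshold gate (see also H\aa stad~\cite{Hastad:94}).
Related ideas are counting the cells of a generic arrangement by their lowest vertices~\cite[Section~6.1]{Matousek:02}, and the sample compression schemes of Littlestone and Warmuth~\cite{LittlestoneW:86}.
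Our observation is that the choice of a vertex, which takes three sentences to justify, is all that the theorem requires.

The next section fixes notation and states the estimate to be matched.
Section~3 contains the entire proof.
Section~4, which that proof does not use, shows that the estimate has the right order for all $n$ and $k$; this settles Problem~8 of~\cite{MixonP:15} up to a constant factor.
Section~5 lists what remains open.

\section{Background}

Put $N:=2^n$.
The $N$ \textbf{monomials} $\chi_S(x):=\prod_{j\in S}x_j$ with $S\subseteq[n]$ form an orthogonal basis for the real functions on $\{\pm1\}^n$.
We take $\sign(t)$ to be $1$ if $t>0$, and $-1$ otherwise.

\begin{definition}
A class $C$ of $\{\pm1\}$-valued functions \textbf{shatters} a set $X$ if every map $X\rightarrow\{\pm1\}$ is the restriction of a member of $C$.
The maximum cardinality of such an $X$ is the \textbf{VC dimension} of $C$.
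\end{definition}

\begin{definition}
For $1\leq k\leq N$, let $C_{n,k}$ consist of the functions $\sign(p)$ on $\{\pm1\}^n$, where $p$ is a real linear combination of at most $k$ monomials.
Let $h$ denote its VC dimension.
\end{definition}

The convention at zero is immaterial for upper bounds.
Taking $\sign(0)=1$ negates every member of the class, and forbidding zeros produces a subclass.

Shattering $h$ points takes $2^h$ functions, and so $h\leq\log_2|C_{n,k}|$.
Theorem~4 of~\cite{MixonP:15} is stated without constants, but its proof supplies them:
\begin{equation}
\label{eq.target}
|C_{n,k}|\leq\binom{2N}{k}^2,
\qquad
h\leq 2nk-2k\log_2k+(2+2\log_2e)k.
\end{equation}
We regard \eqref{eq.target} as the full strength of the theorem.

\section{Bounding the VC dimension}

\begin{theorem}
\label{thm.main}
For $1\leq k\leq N$,
\[
|C_{n,k}|\leq 2^k\binom{N}{k}^2,
\qquad
h\leq 2nk-2k\log_2k+(1+2\log_2e)k.
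\]
\end{theorem}

\begin{proof}
Given $g\in C_{n,k}$, pick $k$ distinct monomials whose span $V$ contains a polynomial with sign $g$.
By scaling, some $p\in V$ satisfies
\begin{equation}
\label{eq.gap}
p(x)\geq1\ \text{ whenever }g(x)=1,
\qquad
p(x)\leq0\ \text{ whenever }g(x)=-1.
\end{equation}
Choose such a $p$ so that $T:=\{x:p(x)\in\{0,1\}\}$ is as large as possible.

Suppose some nonzero $q\in V$ vanishes on $T$.
The real numbers $t$ for which $p+tq$ takes the value $0$ or $1$ somewhere outside $T$ form a finite nonempty set; take one of least absolute value.
On the way from $p$ to $p+tq$, the values on $T$ stay fixed and no other value passes $0$ or $1$, so $p+tq$ satisfies \eqref{eq.gap} with a larger $T$, a contradiction.

Hence the values of $p$ on $T$ give a linear system of rank $k$ for its $k$ coefficients.
Keeping $k$ independent equations, we see that $p$, and with it $g$, is determined by a set of $k$ monomials, a set of $k$ points, and a value $0$ or $1$ at each of these points.
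There are $\binom{N}{k}\binom{N}{k}2^k$ such descriptions.
The bound on $h$ follows from $\binom{N}{k}\leq(eN/k)^k$.
\end{proof}

Since $2^k\binom{N}{k}\leq\binom{2N}{k}$, Theorem~\ref{thm.main} implies both halves of \eqref{eq.target}, with $k$ bits to spare.
(The longer routes can save a little more: the bound in~\cite{AbramovichG:19} is smaller by a further $k$.)

It is worth comparing this with Chow's argument.
If $g=\sign(p)$ for a nowhere vanishing $p\in V$, then $g$ is the only Boolean function that maximizes $\langle g,p\rangle$, and so it is determined by its inner products with the $k$ monomials of $V$.
This gives $\binom{N}{k}(N+1)^k$ descriptions, or $2nk-k\log_2k+O(k)$ bits.
That bound has the same shape as \eqref{eq.target}, but it captures only half of the $k\log k$ saving, and it is worse than the trivial bound $h\leq N$ as soon as $k\geq N/n$.
Interpolation captures the other half because the points, like the monomials, form an unordered set.

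The proof of Theorem~\ref{thm.main} used only that $V$ is a $k$-dimensional space of functions on a finite set.
As is usual in VC theory, one can therefore do better by counting on the shattered set alone:

\begin{corollary}
\label{cor.sharp}
Put $L:=\log_2(N/k)$.
Then $h\leq k\big(L+\log_2(L+2)+5\big)$.
\end{corollary}

\begin{proof}
We may assume $h\geq k$.
Let $X$ be a shattered set of size $h$.
For each set of $k$ monomials, fix a $k$-dimensional space of functions on $X$ that contains their restrictions.
Running the previous proof in these spaces gives $2^h\leq\binom{N}{k}\binom{h}{k}2^k$.
Since $1+2\log_2e<4$, it follows that $h/k\leq L+\log_2(h/k)+4$.
On the right, substitute the bound $h/k\leq2L+4$ from Theorem~\ref{thm.main}.
\end{proof}

\section{Matching the bound}

Mixon and Peterson~\cite{MixonP:15} showed that $h\geq\max\{n,k\}$.
Larger lower bounds are known for sparse linear classifiers~\cite{AbramovichG:19} and for sparse polynomials~\cite{Schmitt:05} when the inputs may be arbitrary real vectors, but these do not transfer directly to the cube.
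To see how much our upper bounds give away, we combine the shattered set from Proposition~5 of~\cite{MixonP:15} with the familiar device of storing many bits in each term (compare Littlestone~\cite{Littlestone:88}):

\begin{lemma}
\label{lem.lift}
Let $0\leq r\leq n$ and $s\leq k$, and let $\phi_1,\ldots,\phi_s$ be real multiples of (not necessarily distinct) monomials on $\{\pm1\}^r$.
If the functions $\sign(\sum_i\epsilon_i\phi_i)$ with $\epsilon\in\{\pm1\}^s$ shatter a set $U$, then $h\geq|U|(n-r+1)$.
\end{lemma}

\begin{proof}
Write $x=(u,v)$ with $u\in\{\pm1\}^r$ and $v\in\{\pm1\}^{n-r}$.
Let $v^0$ be the all-ones vector, and obtain $v^j$ by negating its $j$th entry.
Given a labeling of $U\times\{v^0,\ldots,v^{n-r}\}$, pick $\epsilon^j\in\{\pm1\}^s$ to realize the labels on $U\times\{v^j\}$.
The signed monomial
\[
\psi_i(v):=\epsilon_i^0\prod_{j:\,\epsilon_i^j\neq\epsilon_i^0}v_j
\]
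satisfies $\psi_i(v^j)=\epsilon_i^j$ for every $j$.
Thus the sign of $\sum_i\phi_i(u)\psi_i(v)$ realizes the whole labeling.
\end{proof}

Part (a) of the next result uses three standard facts, in which $\epsilon$ is uniform on $\{\pm1\}^m$:
\begin{itemize}
\item
\textbf{Khintchine's inequality}~\cite{Szarek:76}.
For $a\in\mathbb{R}^m$, we have $\mathbb{E}|\langle a,\epsilon\rangle|\geq\|a\|_2/\sqrt{2}$.
\item
\textbf{Massart's lemma}~\cite{Massart:00}.
For a finite nonempty $A\subseteq\mathbb{R}^m$ whose members have Euclidean norm at most $R$, we have $\mathbb{E}\max_{a\in A}\langle a,\epsilon\rangle\leq R\sqrt{2\ln|A|}$.
\item
\textbf{Sauer's lemma}~\cite{Sauer:72}.
A class of VC dimension $d\geq1$ on $m$ points has at most $\sum_{i\leq d}\binom{m}{i}\leq(em/d)^d$ members.
\end{itemize}

\begin{proposition}
\label{prop.tight}
The VC dimension of $C_{n,k}$ satisfies the following:
\begin{itemize}
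\item[(a)]
$\frac{1}{32}k\log_2(2N/k)\leq h\leq 4k\log_2(2N/k)$ whenever $1\leq k\leq N$.
\item[(b)]
$h=(1+o(1))nk$ if $k\rightarrow\infty$ and $k\leq n^c$ for a fixed $c>0$.
\end{itemize}
\end{proposition}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm.main} and Corollary~\ref{cor.sharp}, respectively.

(a)
Put $r:=\lfloor\log_2k\rfloor$ and $m:=2^r$, and let $W=(\chi_S(u))_{u,S}$ be the $m\times m$ Walsh--Hadamard matrix.
Take the $\phi_i$ to be the $m$ monomials on $\{\pm1\}^r$, with the constant monomial multiplied by $3/2$ to break ties.
The class in Lemma~\ref{lem.lift} is then
\[
Y:=\big\{\sign\big(W\epsilon+\tfrac12\epsilon_\emptyset\mathbf{1}\big):\epsilon\in\{\pm1\}^m\big\}.
\]
Since $W\epsilon$ has integer entries, the member $y\in Y$ that comes from $\epsilon$ satisfies $\langle y,W\epsilon\rangle=\|W\epsilon\|_1$.
Also, $\|W^\top y\|_2=m$ for every $y\in Y$.
Khintchine's inequality and Massart's lemma now give
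\[
m\sqrt{m/2}
\leq\mathbb{E}\|W\epsilon\|_1
\leq\mathbb{E}\max_{y\in Y}\langle W^\top y,\epsilon\rangle
\leq m\sqrt{2\ln|Y|},
\]
that is, $\ln|Y|\geq m/4$.
In particular $|Y|\geq2$, so the VC dimension of $Y$ is $\delta m$ for some $\delta\in(0,1]$.
By Sauer's lemma, $\delta\ln(e/\delta)\geq1/4$.
The left-hand side increases on $(0,1]$ and is less than $1/4$ at $\delta=1/16$.
Thus $Y$ shatters more than $m/16>k/32$ points.
Since $n-r+1\geq\log_2(2N/k)$, Lemma~\ref{lem.lift} gives the claim.

(b)
Fix an integer $d\geq2c$.
For $r\geq d$, let $U$ consist of the $m:=\binom{r}{d}$ points of $\{\pm1\}^r$ with exactly $d$ entries equal to $1$.
Given labels $y\in\{\pm1\}^U$, the polynomial
\[
q_y(u):=\sum_{w\in U}y_w\prod_{j:\,w_j=1}(1+u_j)
\]
equals $2^dy_u$ at each $u\in U$.
It has degree $d$, and for $|S|\leq d$, its coefficient of $\chi_S$ is a sum of $M:=\binom{r-|S|}{d-|S|}\leq m$ signs.
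With $b:=\lfloor\log_2M\rfloor$, every sum of $M$ signs is a signed sum of the $b+1$ numbers
\[
2^i\quad(0\leq i<b)
\qquad\text{and}\qquad
M-2^b+1,
\]
because these numbers total $M$ and their subset sums cover $\{0,\ldots,M\}$.
Take the $\phi_i$ to be the corresponding multiples of each $\chi_S$.
They do not depend on $y$, and every $q_y$ has the form $\sum_i\epsilon_i\phi_i$.
Since $M=1$ when $|S|=d$, their number is at most
\[
s(r):=m+(1+\log_2m)\sum_{i<d}\binom{r}{i}=(1+o(1))\frac{r^d}{d!}
\qquad
(r\rightarrow\infty).
\]
Now let $r$ be the largest integer with $s(r)\leq k$.
As $k\rightarrow\infty$, we have $r\rightarrow\infty$, and $s(r)\leq k<s(r+1)$ gives $m=(1-o(1))k$.
Moreover, $r=O(k^{1/d})=O(\sqrt{n})$.
Lemma~\ref{lem.lift} then gives $h\geq m(n-r+1)=(1-o(1))nk$.
\end{proof}

The polynomials built in this proof do not vanish on the shattered sets, and a small change in one coefficient removes any zeros elsewhere.
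Hence Proposition~\ref{prop.tight} is also independent of the convention at zero.

\section{Conclusion and open problems}

The sample complexity of $C_{n,k}$ has a simple explanation: each member is the sign of a polynomial that can be interpolated from $k$ of its values, all of which are bits.
Counting these interpolation problems gives the order of the VC dimension for all $n$ and $k$, and counting them on a shattered set gives the leading constant when $k$ tends to infinity at most polynomially in $n$.
We do not know whether the second count is sharp beyond that range:

\begin{problem}
Decide whether $h=(1+o(1))\,k\log_2(N/k)$ whenever $k\rightarrow\infty$ and $N/k\rightarrow\infty$.
\end{problem}

Our lower bounds never exceed $(n+1)k$, since they store all of the labels in the choice of signed monomials.
Corollary~\ref{cor.sharp} leaves room for the magnitudes of the coefficients to contribute about $\log_2n$ further bits per term, which suggests a second question:

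\begin{problem}
Decide whether $h\leq nk+O(k)$ uniformly in $n$ and $k$.
\end{problem}

\begin{thebibliography}{99}

\bibitem{MixonP:15}
D.~G.\ Mixon, J.\ Peterson,
Learning Boolean functions with concentrated spectra,
arXiv:1507.04319 (2015).

\bibitem{Cover:65}
T.~M.\ Cover,
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition,
IEEE Trans.\ Electron.\ Comput.\ EC-14 (1965) 326--334.

\bibitem{BaldiV:19}
P.\ Baldi, R.\ Vershynin,
Polynomial threshold functions, hyperplane arrangements, and random tensors,
SIAM J.\ Math.\ Data Sci.\ 1 (2019); arXiv:1803.10868.

\bibitem{Anthony:26}
M.\ Anthony,
Logarithmic asymptotics for polynomial threshold functions,
arXiv:2610.34378 (2026).

\bibitem{Sauer:72}
N.\ Sauer,
On the density of families of sets,
J.\ Combin.\ Theory Ser.\ A 13 (1972) 145--147.

\bibitem{AbramovichG:19}
F.\ Abramovich, V.\ Grinshtein,
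High-dimensional classification by sparse logistic regression,
IEEE Trans.\ Inform.\ Theory 65 (2019); arXiv:1706.08344.

\bibitem{Chow:61}
C.~K.\ Chow,
On the characterization of threshold functions,
Proc.\ Symp.\ Switching Circuit Theory and Logical Design (1961) 34--38.

\bibitem{Bruck:90}
J.\ Bruck,
Harmonic analysis of polynomial threshold functions,
SIAM J.\ Discrete Math.\ 3 (1990) 168--177.

\bibitem{MurogaTT:61}
S.\ Muroga, I.\ Toda, S.\ Takasu,
Theory of majority decision elements,
J.\ Franklin Inst.\ 271 (1961) 376--418.

\bibitem{Hastad:94}
J.\ H\aa stad,
On the size of weights for threshold gates,
SIAM J.\ Discrete Math.\ 7 (1994) 484--492.

\bibitem{Matousek:02}
J.\ Matou\v{s}ek,
Lectures on Discrete Geometry,
Springer, 2002.

\bibitem{LittlestoneW:86}
N.\ Littlestone, M.~K.\ Warmuth,
Relating data compression and learnability,
manuscript, University of California, Santa Cruz, 1986.

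\bibitem{Schmitt:05}
M.\ Schmitt,
On the capabilities of higher-order neurons: A radial basis function approach,
Neural Comput.\ 17 (2005) 715--729.

\bibitem{Littlestone:88}
N.\ Littlestone,
Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,
Mach.\ Learn.\ 2 (1988) 285--318.

\bibitem{Szarek:76}
S.~J.\ Szarek,
On the best constants in the Khinchin inequality,
Studia Math.\ 58 (1976) 197--208.

\bibitem{Massart:00}
P.\ Massart,
Some applications of concentration inequalities to statistics,
Ann.\ Fac.\ Sci.\ Toulouse Math.\ 9 (2000) 245--303.

\end{thebibliography}

\end{document}
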